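# The Impact of Local Differential Privacy on Fairness for Finite Training Sets: Sharp Bounds and Any Number of Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Local differential privacy (LDP) lets users hide a sensitive attribute from the party that trains a model, and the noise changes how the model treats different groups. Makhlouf, Stefanović, Arcolezi and Palamidessi showed that, under binary randomized response, the conditional statistical disparity of a majority-vote model stays between zero and its original value. Their analysis replaces the obfuscated counts by their expectations. We remove this idealization and analyze the actual mechanism on an arbitrary finite training set.

Where the original model discriminates, we prove that their conclusion holds in expectation at every sample size, and that the expected disparity is strictly monotone in the privacy level $\varepsilon$. Where the original model is fair, their conclusion can fail, and we determine the exact worst case, $\kappa(\varepsilon)=\max_{c\ge0}[\Phi(e^\varepsilon c)-\Phi(c)]$, with $\Phi$ the standard normal distribution function. We deduce sharp bounds for statistical disparity and equal opportunity difference, with or without proxies, for a class of learners containing majority vote. For three or more groups, we characterize the mechanisms that never reverse discrimination in expectation. Symmetric unary encoding is one of them, and $k$-ary randomized response is not.

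## 1 Introduction

Models that decide on loans, admissions or parole are trained on records containing attributes such as gender and race. Under LDP, each user randomizes such an attribute before reporting it. The model is then trained on noisy group memberships and applied to people with their true ones. Does the noise reduce discrimination, and can it create discrimination?

Makhlouf et al. [15] gave a formal answer for a binary attribute, randomized response (RR), and a model that predicts the majority label of each input. Their central result is a *sandwich property*: conditional statistical disparity after obfuscation lies between zero and its value before. Their results on statistical disparity and equal opportunity aggregate this property over inputs, under further assumptions.

That analysis starts by equating the frequencies in the obfuscated training set with their expected values. It therefore describes a model trained on an *averaged* data set. A majority vote is discontinuous, so averaging the data differs from averaging the model. The difference does not vanish uniformly as the data set grows, because the noise decides the vote whenever $N$ records have a margin of order $\sqrt N$.

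We study the model that is actually trained. Our contributions are as follows.

- We prove a version of the sandwich theorem for every finite training set and every monotone learner, with the optimal constant (Theorem 4.1). The theorem of [15] is its limit when the records are replicated, ties aside.
- We obtain sharp two-sided bounds on statistical disparity and equal opportunity difference (Theorems 4.2–4.4). Without proxies we do not need uniform discrimination, and for equal opportunity we do not need reliable labels.
- For three or more groups, including intersectional ones, we determine exactly which mechanisms never reverse discrimination (Theorem 4.5). For symmetric unary encoding we give the sharp bound, which is independent of the number of groups (Theorem 4.6).

The main technical step is an inequality for binomial distributions in which the Gaussian limit is the extremal case, with no error term (Lemma 4.2). The proofs are in Appendix A.

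## 2 Related Work

**Central differential privacy.** Bagdasaryan et al. [2] observed that private training can widen accuracy gaps between groups. Mangold et al. [16] bounded the change in fairness through the distance between the private and non-private models. In their setting the effect vanishes with the sample size.

**Local differential privacy.** Mozannar et al. [17] designed fair learners for privatized attributes. Arcolezi et al. [1] and Makhlouf et al. [14] found experimentally that obfuscating several attributes tends to reduce disparity. The closest work is [15], from which we take the framework, the majority rule and the sandwich property. Ghoukasian and Asoodeh [8] later showed that $k$-ary RR does not increase the largest gap in label rates between reported groups. They also optimized the mechanism for such data-level measures, and related these measures to discrimination–accuracy optimal classifiers. Both [15] and [8] work with the distribution of the obfuscated data, whereas we work with the random obfuscated sample.

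**Noisy voting.** Evren and Vepakomma [6] studied how RR affects welfare and influence in a referendum. Hillebrand et al. [11] studied the margin that a private election needs to preserve its winner. Our problem compares two votes that share their noise, and its worst case occurs at margins too small to preserve the winner.

## 3 Preliminaries and Notation

A record $(a,x,y)$ consists of a sensitive attribute $a$, non-sensitive attributes $x$ from a finite set, and a label $y\in\{0,1\}$. Until Section 4.4, $a\in\{0,1\}$ and $\bar a=1-a$. Binomial variables appearing in the same expression are independent.

### 3.1 The framework

We fix an arbitrary finite training set. The baseline model $\mathcal M$ is trained on it. The LDP model $\mathcal M'$ is trained by the same algorithm after each sensitive value has been obfuscated independently. As in [15], both models are evaluated on true attributes, drawn from a fixed test distribution $\mathbb P$. Primes refer to $\mathcal M'$, and $\mathbb E$ is the expectation over the obfuscation. Every assignment of reported groups has positive probability, so a sandwich property cannot hold for every run.

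The records with $X=x$ form the *cell* $x$. It has $N_x$ records, of which $n_x^-$ are negative. The *margin* $\Delta_a^x$ is the number of positive records minus the number of negative records of group $a$ in the cell. The margin $\Delta_a'^x$ is defined likewise from the reported groups. Empty cells will satisfy our bounds trivially, so we take $N_x\ge1$.

### 3.2 Local differential privacy

A mechanism satisfies $\varepsilon$-LDP if changing its input changes the probability of any output by a factor of at most $e^\varepsilon$. Throughout, $0<\varepsilon<\infty$. RR [20] reports $a$ with probability $p=e^\varepsilon/(e^\varepsilon+1)$ and $\bar a$ with probability $q=1-p$. We define

$$\kappa=\kappa(\varepsilon)=\max_{c\ge0}\,[\Phi(e^\varepsilon c)-\Phi(c)]\in(0,\tfrac12).$$

The maximum is attained at $c_*=\sqrt{2\varepsilon/(e^{2\varepsilon}-1)}$.

### 3.3 Fairness

Let $\hat Y_a^x$ be the probability that $\mathcal M$ accepts the input $(x,a)$. We consider three metrics, all of the form

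$$D=\sum_x\big(\pi_1(x)\hat Y_1^x-\pi_0(x)\hat Y_0^x\big).\tag{1}$$

- **Conditional statistical disparity** [3] is $\mathrm{CSD}_x=\hat Y_1^x-\hat Y_0^x$.
- **Statistical disparity** (SD) [4] has $\pi_a(x)=\mathbb P[X=x\mid A=a]$.
- **Equal opportunity difference** (EOD) [9] has $\pi_a(x)=\mathbb P[X=x\mid Y=1,A=a]$.

We measure the strength of the proxies by $\tau=\frac12\sum_x|\pi_1(x)-\pi_0(x)|$.

## 4 Quantitative Analysis of the Impact of Privacy on Fairness

We make one assumption about training.

**Assumption 4.1 (Monotone learner).** For each $x$ there is a nondecreasing $\varphi_x:\mathbb Z\to[0,1]$ such that $\hat Y_a^x=\varphi_x(\Delta_a^x)$ and $\hat Y_a'^x=\varphi_x(\Delta_a'^x)$. The function $\varphi_x$ may depend on the non-sensitive attributes and labels of the whole training set, but not on its sensitive values.

The *majority rule* of [15] is $\varphi_x(t)=\mathbf 1[t\ge0]$. The assumption also allows random tie-breaking, noisy votes, and thresholds set by a group-blind model. We write $F_a^x=\mathbb E\hat Y_a'^x$.

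The first lemma gives the law of the obfuscated margin. The analysis of [15] uses its mean, $p\Delta_a^x+q\Delta_{\bar a}^x$.

**Lemma 4.1.** Let $K_a=\Delta_a^x+n_x^-$. Then $K_0+K_1=N_x$, and $\Delta_a'^x+n_x^-$ has the law of $\mathrm{Bin}(K_a,p)+\mathrm{Bin}(N_x-K_a,q)$.

The second lemma is the main inequality.

**Lemma 4.2.** For integers $m,d\ge0$, let $P_{m,d}(t)=\Pr[\mathrm{Bin}(m,t)>\mathrm{Bin}(m+d,t)]$. Then

$$P_{m,d}(q)-P_{m,d}(p)<\kappa(\varepsilon).$$

The third describes a single threshold.

**Lemma 4.3.** For integers $j$ and $0\le K\le N$, let $f_j(K)=\Pr[\mathrm{Bin}(K,p)+\mathrm{Bin}(N-K,q)\ge j]$.

1. $f_j$ is nondecreasing in $K$, and strictly increasing if $1\le j\le N$.
2. We have $f_j\ge\frac12$ on $[j,N-j]$ and $f_j\le\frac12$ on $[N+1-j,j-1]$. On each of these intervals, any two values of $f_j$ differ by less than $\kappa$.
3. If $N-K<j\le K$, then $f_j(K)$ is strictly increasing in $\varepsilon$, and $f_j(N-K)$ is strictly decreasing in $\varepsilon$.

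### 4.1 Impact of LDP on conditional statistical disparity

**Theorem 4.1 (Impact of LDP on $\mathrm{CSD}_x$).** For every finite training set, monotone learner and cell $x$:

1. if $\mathrm{CSD}_x>0$, then $0\le\mathbb E\,\mathrm{CSD}'_x\le\mathrm{CSD}_x+\kappa(1-\mathrm{CSD}_x)$;
2. if $\mathrm{CSD}_x<0$, then $\mathrm{CSD}_x-\kappa(1+\mathrm{CSD}_x)\le\mathbb E\,\mathrm{CSD}'_x\le0$;
3. if $\mathrm{CSD}_x=0$, then $|\mathbb E\,\mathrm{CSD}'_x|<\kappa$.

For the majority rule, in addition:

4. if $\mathrm{CSD}_x\ne0$, then $\mathbb E\,\mathrm{CSD}'_x$ moves strictly monotonically from $0$ to $\mathrm{CSD}_x$ as $\varepsilon$ goes from $0$ to $\infty$;
5. if $\mathrm{CSD}_x=0$, then $|\mathbb E\,\mathrm{CSD}'_x|\le\exp\big(-2q^2(\Delta_0^x+\Delta_1^x)^2/N_x\big)$;
6. for every $\varepsilon$, the constant $\kappa$ in item 3 cannot be lowered.

**Discussion.** For the majority rule, $\mathrm{CSD}_x\in\{-1,0,1\}$. Items 1 and 2 are then the sandwich inequalities of [15], now for the actual mechanism and with no error term.

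To recover the averaged theorem, replicate each record $r$ times. The baseline model is unchanged. By the law of large numbers, $F_a^x$ tends to the averaged prediction $\mathbf 1[p\Delta_a^x+q\Delta_{\bar a}^x\ge0]$ whenever this averaged margin is nonzero. The limiting disparity is an integer, so in item 3 it must be $0$.

### 4.2 Impact of LDP on statistical disparity

We call a bound *sharp* if, for every admissible value of its parameters, there is a sequence of training sets along which the parameters tend to those values and the expected disparity tends to the bound. These sequences will always use the majority rule and take the training frequencies as the test distribution.

#### 4.2.1 First scenario: $X\perp A$

Let $\beta_\pm=\sum_x\mathbb P[X=x]\max\{\pm\mathrm{CSD}_x,0\}$ and $\beta_0=1-\beta_+-\beta_-$. Then $\mathrm{SD}=\beta_+-\beta_-$.

**Theorem 4.2 (Impact of LDP on SD, case $X\perp A$).** For every finite training set and monotone learner,

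$$-\beta_--\kappa\beta_0\ \le\ \mathbb E\,\mathrm{SD}'\ \le\ \beta_++\kappa\beta_0.$$

Both bounds are sharp.

#### 4.2.2 Second scenario: $X\not\perp A$

We call the baseline model *one-sided* if $\mathrm{CSD}_x\ge0$ for all $x$. The *uniform discrimination* assumption of [15] says, up to renaming the groups, that group 1 has at least the positive-label rate of group 0 in every cell. For the majority rule it implies one-sidedness.

**Theorem 4.3 (Impact of LDP on SD, general case).** If the baseline model is one-sided, then $\mathrm{SD}\in[-\tau,1]$ and

$$-\tau-\kappa\big(1-\max\{\mathrm{SD},\tau\}\big)\ \le\ \mathbb E\,\mathrm{SD}'\ \le\ \min\Big\{\kappa(1-\tau)+(1-\kappa)(\mathrm{SD}+\tau),\ \frac{1+\mathrm{SD}}2\Big\}.$$

Both bounds are sharp for all $\tau\in[0,1]$ and $\mathrm{SD}\in[-\tau,1]$, even under uniform discrimination.

**Discussion.** At $\tau=0$, the interval $[0,\mathrm{SD}]$ of [15] widens by exactly $\kappa(1-\mathrm{SD})$ on each side. With proxies, [15] showed that the disparity can change sign. The lower bound determines how large that reversal can be.

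### 4.3 Impact of LDP on equal opportunity difference

The result of [15] on EOD assumes reliable labels, that is, $Y\perp A\mid X$. Under this assumption the majority rule has $\mathrm{CSD}_x=0$ in every cell. We need only one-sidedness.

**Theorem 4.4 (Impact of LDP on EOD).** Theorem 4.3, including its sharpness, holds with EOD in place of SD, where $\tau$ is computed from the weights $\mathbb P[X=x\mid Y=1,A=a]$. The same holds for the difference of false positive rates, with $Y=0$ in place of $Y=1$.

### 4.4 Impact of LDP with several groups

Now let $A$ take $k$ values, for instance the combinations of several sensitive attributes. Following Wang et al. [19], we let each report *support* a set of groups. Let $Q_{ab}$ be the probability that a report from group $a$ supports $b$. We assume $0<Q_{ab}<1$. Under LDP, this only excludes groups supported by all reports or by none.

We use the majority rule, with $\Delta_b'^x$ computed on the records whose reports support $b$. A mechanism is *single-valued* if each report supports exactly one group, as in $k$-ary RR [13]. In that case this is ordinary training on the reported attribute. A mechanism is *non-reversing* if, for every training set,

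$$\hat Y_a^x=1\text{ and }\hat Y_b^x=0\quad\Longrightarrow\quad F_a^x\ge F_b^x.$$

**Theorem 4.5 (Non-reversing mechanisms).** Let $k\ge3$, or let $k=2$ and the mechanism be single-valued. The mechanism is non-reversing if and only if, for each $a$, there is $r_a$ such that

1. $Q_{ab}=r_a$ for all $b\ne a$, and
2. either $Q_{aa}=r_a$, or $Q_{aa}=1-r_a>r_a$.

In particular, for $k\ge3$ the only single-valued non-reversing mechanism reports a uniformly random group. For $k$-ary RR, the reversal $F_b^x-F_a^x$ can be arbitrarily close to

$$\kappa\Big(\tfrac12\ln\frac{e^\varepsilon(k-1)}{e^\varepsilon+k-2}\Big).$$

*Symmetric unary encoding*, the basic form of RAPPOR [5], applies RR with parameter $\varepsilon/2$ to each bit of the one-hot encoding of $A$. It satisfies $\varepsilon$-LDP, and a report supports the groups whose bits equal 1.

**Theorem 4.6 (Impact of unary encoding).** For every $k\ge2$ and every finite training set, under symmetric unary encoding:

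1. $\Delta_a^x\ge\Delta_b^x$ implies $F_a^x\ge F_b^x$;
2. if the baseline model treats all $k$ groups alike at $x$, then $|F_a^x-F_b^x|<\kappa(\varepsilon/2)$ for all $a,b$. This constant cannot be lowered.

**Discussion.** An averaged analysis cannot detect the failure of $k$-ary RR, since that mechanism preserves the order of the expected margins. The reversal comes from their unequal variances. For two groups, a single-valued mechanism is non-reversing exactly when each group reports the truth with probability at least $\frac12$. This covers the optimal binary mechanism of [8], whose two probabilities are $\frac12$ and $1-e^{-\varepsilon}/2$.

## 5 Examples and Discussion

The examples below are computed from the formulas; we report no experiments.

**Size of the effect.** We have $\kappa(\varepsilon)\sim\varepsilon/\sqrt{2\pi e}$ as $\varepsilon\to0$, and $\kappa(\varepsilon)\to\frac12$ as $\varepsilon\to\infty$. The training sets approaching the bound depend on $\varepsilon$.

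| $\varepsilon$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| $\kappa(\varepsilon)$ | 0.12 | 0.22 | 0.37 | 0.48 |

**Five records.** Let group 1 have two positive records, and let group 0 have two positive records and one negative record. The baseline and averaged models accept both groups. However, $F_1^x=1-p^2q^3$ and $F_0^x=1-p^3q^2$, so $\mathbb E\,\mathrm{CSD}'_x=p^2q^2(p-q)>0$.

**Unbiased data with a minority.** Take one cell in which both groups have the same positive-label rate, slightly above $\frac12$, and group 0 is $R$ times larger. The margins of groups 1 and 0 are $G/R$ and $G$. By (9) below, for a large cell and a suitable $G$, the expected disparity against the minority approaches

$$\kappa\Big(\ln\frac{Re^\varepsilon+1}{R+e^\varepsilon}\Big).$$

For $R=e^\varepsilon=9$ this is about $0.31$. These data satisfy independence, uniform discrimination and reliability, so the averaged analysis predicts zero for all three metrics.

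**A single run.** Distinct cells are obfuscated independently, so Hoeffding's inequality gives

$$\Pr\big[|D'-\mathbb ED'|\ge t\big]\le2\exp\Big(-2t^2\Big/\sum_x(\pi_0(x)+\pi_1(x))^2\Big).$$

With many cells of small weight, our bounds therefore also describe a typical run. In particular, many cells like the previous one produce the same disparity with high probability.

## 6 Conclusion

On a finite training set, RR reduces the existing conditional discrimination of a majority vote in expectation, and does so monotonically. It can also create discrimination, up to the sharp limit $\kappa(\varepsilon)$. With three or more groups, no informative single-valued mechanism preserves the direction of discrimination on all training sets, whereas symmetric unary encoding does. Our analysis does not cover obfuscation of the non-sensitive attributes, or learners that share group information across cells.

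## A Appendix: Proofs

We write $w=e^\varepsilon=p/q$ and use three classical results. In the first two, $W$ is a sum of $N$ independent variables, each ranging over an interval of length 1.

- **Berry–Esseen** [7]. The distribution function of $W$ is uniformly within $C/\sqrt{\operatorname{Var}W}$ of the normal one with the same mean and variance, for an absolute constant $C$.
- **Hoeffding** [12]. For $t\ge0$, each of $\Pr[W-\mathbb EW\ge t]$ and $\Pr[W-\mathbb EW\le-t]$ is at most $e^{-2t^2/N}$.
- **Newton** [10]. If $\sum_{j=0}^N\binom Njh_jz^j$ has only real roots, then $h_j^2\ge h_{j-1}h_{j+1}$ for $0<j<N$.

### A.1 Proof of Lemma 4.1

The number $K_a$ counts the positive records in group $a$ and the negative records outside it. Each record is counted by exactly one of $K_0$ and $K_1$. The number $\Delta_a'^x+n_x^-$ is the same count for the reported groups. A record contributes to it with probability $p$ if it contributes to $K_a$, and with probability $q$ otherwise, independently of the other records. ∎

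### A.2 Proof of Lemma 4.2

Let $u(m,d)=P_{m,d}(q)-P_{m,d}(p)$. We show that $u$ has no positive global maximum, which forces it to stay below its Gaussian limit. Steps 3 and 5 use comparison arguments for a Riccati equation, a technique familiar from bounds on ratios of Bessel functions [18].

**Step 0: reduction.** Put $N=2m+d$. For $N\ge1$, Berry–Esseen gives, uniformly in $(m,d)$,

$$u(m,d)=\Phi(wc)-\Phi(c)+O_\varepsilon(N^{-1/2})\le\kappa+O_\varepsilon(N^{-1/2}),\qquad c=\frac{dq}{\sqrt{Npq}}.$$

Suppose that $u\ge\kappa$ somewhere. Then $\sup u$ is attained. This is immediate if $\sup u=\kappa$, and otherwise only finitely many values exceed $(\kappa+\sup u)/2$.

Clearly $u(0,d)=0$. Also $u(m,0)=0$, by exchanging successes and failures. It therefore suffices to rule out a global maximum with $m,d\ge1$.

**Step 1: increments.** Fix any $m,d\ge1$, and put $b=d+1$ and $s=2m+b\ge4$. Let $V\sim\mathrm{Bin}(m,t)$, $U\sim\mathrm{Bin}(m+d,t)$ and $\theta=t/(1-t)$. The values $t=q$ and $t=p$ correspond to $\theta=1/w$ and $\theta=w$. Define

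$$B(z)=\sum_{l=1}^m c_lz^l,\quad c_l=\binom ml\binom{m+d}{l-1},\qquad Z(z)=\sum_{l=0}^m\binom ml\binom{m+d}lz^l.$$

Then $\Pr[V=U]=(1+\theta)^{1-s}Z(\theta^2)$ and

$$y(\theta):=t\Pr[V=U+1]=(1+\theta)^{-s}B(\theta^2).$$

Let $\mu(\theta)$ be the mean of $l$ under weights proportional to $c_l\theta^{2l}$. The variance of $l$ is $\theta\mu'/2$, so $\mu$ is nondecreasing. Its limits at $0$ and $\infty$ are $1$ and $m$. Set

$$\ell(\theta)=\frac{\theta y'(\theta)}{y(\theta)}=2\mu(\theta)-\frac{s\theta}{1+\theta},\qquad M(\theta)=b+\Big(\frac1\theta-1\Big)\ell(\theta).$$

Thus $\ell(0+)=2$ and $\ell(\infty)=-b$.

Adding a trial to $U$ gives $P_{m,d+1}(t)-P_{m,d}(t)=-y(\theta)$. Hence

$$u(m,d+1)-u(m,d)=y(w)-y(1/w).\tag{2}$$

Adding a trial to both $U$ and $V$ gives

$$P_{m+1,d}(t)-P_{m,d}(t)=t(1-t)\big(\Pr[V=U]-\Pr[V=U+1]\big).$$

Comparing coefficients shows that $mZ=(1-z)B'+(m+b)B$. So $2m$ times the last display equals

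$$\frac{2y}{1+\theta}\Big[\frac{(1-\theta^2)\mu}{\theta}+(m+b)\theta-m\Big]=y(\theta)M(\theta).$$

Therefore

$$2m\big(u(m+1,d)-u(m,d)\big)=y(1/w)M(1/w)-y(w)M(w).\tag{3}$$

**Step 2: a differential equation.** The coefficients satisfy $l(l+1)c_{l+1}=(m-l)(m+b-l)c_l$. Thus the mean of $l(l-1)$ is $\theta^2$ times the mean of $(m-l)(m+b-l)$. Equivalently,

$$\tfrac12(1-\theta^2)\theta\mu'=\theta^2(m-\mu)(m+b-\mu)-\mu(\mu-1).$$

Multiply by 4 and substitute $2\mu=\ell+st$. The left side becomes $(1-\theta^2)\theta\ell'+st(1-\theta)$. The right side becomes $-(1-\theta^2)\ell^2-2s\theta\ell-b^2\theta^2+2\ell+2st$. Since $t(1+\theta)=\theta$,

$$(1-\theta^2)(\theta\ell'+\ell^2)=2\ell+s\theta(1-2\ell)-b^2\theta^2.\tag{4}$$

In particular, $\ell(1)=(s-b^2)/(2s-2)$.

**Step 3: a lower bound on $y(1/w)/y(w)$.** For $0<\theta<1$, put

$$g(\theta)=\ell(\theta)+\ell(1/\theta),\qquad \nu(\theta)=\mu(1/\theta)-\mu(\theta)\ge0,\qquad g_1=2\ell(1).$$

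Add (4) at $\theta$ to $\theta^2$ times (4) at $1/\theta$. This gives

$$(1-\theta^2)\theta g'=(1-g)\big[(1-\theta^2)(\ell(\theta)-\ell(1/\theta))+2s\theta\big]-(b^2-g)(1+\theta^2).$$

The bracket equals $s(1+\theta^2)-2\nu(1-\theta^2)$, so

$$(1-\theta^2)\theta g'=-(s-1)(1+\theta^2)(g-g_1)-2\nu(1-\theta^2)(1-g).$$

Thus $g'<0$ wherever $g_1<g<1$. Moreover, $1-g_1=(b^2-1)/(s-1)\in(0,b-1]$, so $g(0+)=2-b\le g_1<1$.

If $g$ ever exceeded $g_1$, it would reach some level in $(g_1,1)$ for a first time, with $g'\ge0$ there. This is impossible, so $g\le g_1$. Integrating,

$$\lambda:=\ln\frac{y(1/w)}{y(w)}=-\int_{1/w}^1g(\theta)\frac{d\theta}\theta\ \ge\ -2\varepsilon\ell(1)=\varepsilon\,\frac{b^2-s}{s-1}.\tag{5}$$

This holds for every $m,d\ge1$.

**Step 4: constraints at a maximum.** From now on, let $(m,d)$ be a global maximum with $m,d\ge1$. We claim that $d^2\le2m+d$. This is clear for $d=1$. For $d\ge2$, apply (2) and (5) to the pair $(m,d-1)$. Since $u(m,d)\ge u(m,d-1)$, that pair has $\lambda\le0$, which gives the claim.

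It follows that $b^2-s\le2d$ and $s-1\ge2d$. Hence

$$\delta:=\max\{0,-\ell(1)\}\in[0,\tfrac12],\qquad b^2\le s+(2s-2)\delta.$$

Also $u(m,d+1)\le u(m,d)$, so $\lambda\ge0$ by (2). Together with (5), this gives

$$\lambda\ge2\varepsilon\delta.\tag{6}$$

**Step 5: a linear lower bound on $\ell$.** Put

$$\alpha=\frac{s-2\delta^2}{2s-4}\in(\tfrac12,1],\qquad\beta=\alpha+\delta\le\tfrac32,\qquad L(\theta)=\alpha-\beta\theta.$$

Expanding, and using $s(2\alpha-1)=4\alpha-2\delta^2$, gives the identity

$$\begin{aligned}&2L+s\theta(1-2L)-\big(s+(2s-2)\delta\big)\theta^2-(1-\theta^2)(\theta L'+L^2)\\&\qquad=(1-\theta)^2\big[\beta^2\theta^2-(1-2\delta)\beta\theta+\alpha(2-\alpha)\big].\end{aligned}$$

The bracket is at least $\alpha(2-\alpha)-(1-2\delta)^2/4\ge\frac12$. By (4) and the bound on $b^2$, at any $\theta\ne1$ with $\ell(\theta)=L(\theta)$ we therefore have

$$(1-\theta^2)\,\theta\,(\ell-L)'(\theta)>0.\tag{7}$$

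The function $\ell-L$ is positive near $0$. A first zero in $(0,1)$ would have derivative at most $0$, contradicting (7). It is also positive near $\infty$. A last zero in $(1,\infty)$ would have derivative at least $0$, again contradicting (7). So $\ell>L$ for all $\theta\ne1$.

**Step 6: the contradiction.** Since $p/w+qw=1$,

$$M(1/w)-M(w)=(w-1/w)\big(p\,\ell(1/w)+q\,\ell(w)\big)>(w-1/w)(\alpha-\beta)=-2\delta\sinh\varepsilon.$$

Furthermore,

$$M(1/w)>b+(w-1)(\alpha-\beta/w)\ge2+\frac{w-1}2-\frac32\Big(1-\frac1w\Big)>\cosh\varepsilon.$$

By (3) and (6),

$$\frac{2m\big(u(m+1,d)-u(m,d)\big)}{y(w)}=(e^\lambda-1)M(1/w)+M(1/w)-M(w)>2\delta(\varepsilon\cosh\varepsilon-\sinh\varepsilon)\ge0.$$

Thus $u(m+1,d)>u(m,d)$, contradicting maximality. ∎

### A.3 Proof of Lemma 4.3

**Item 1.** Changing one trial gives

$$f_j(K+1)-f_j(K)=(p-q)\Pr[\mathrm{Bin}(K,p)+\mathrm{Bin}(N-K-1,q)=j-1].$$

This is nonnegative, and positive when $1\le j\le N$.

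**Item 2.** Counting failures in place of successes gives

$$f_j(K)=1-f_{N+1-j}(N-K).\tag{8}$$

So it suffices to treat the interval $[j,N-j]$. If $j\le0$, then $f_j=1$. If $1\le j\le N/2$, counting failures among the $j$ trials of the smaller binomial gives

$$f_j(j)=1-P_{j,N-2j}(q),\qquad f_j(N-j)=1-P_{j,N-2j}(p).$$

Now $P_{j,N-2j}(q)\le P_{j,0}(q)\le\frac12$. Item 1 and Lemma 4.2 complete the proof.

**Item 3.** Put $m=N-K$ and write

$$G(z)=(q+pz)^K(p+qz)^m=\sum_i\binom Nih_iz^i,\qquad h_i>0.$$

Differentiation with $q=1-p$ gives $(p-q)\partial_pG=(z-1)\big[(1+z)\partial_zG-NG\big]$. Since $(G-1)/(z-1)=\sum_{i\ge1}f_i(K)z^{i-1}$,

$$(p-q)\,\partial_pf_j(K)=j\binom Nj(h_j-h_{j-1}).$$

We also have $(1+wz)(1+z/w)\,\partial_zG=(Kw+m/w+Nz)\,G$. Comparing coefficients of $z^j$ gives a form of the classical Krawtchouk recurrence:

$$(N-j)(h_{j+1}-h_j)+j(h_j-h_{j-1})=\big[(K-j)(w-1)+(j-m)(1-1/w)\big]h_j,$$

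where the first term is absent if $j=N$. For $m<j\le K$ the right side is positive. If $h_j\le h_{j-1}$, Newton's inequality would make both terms on the left nonpositive. Hence $h_j>h_{j-1}$, and $f_j(K)$ is strictly increasing in $p$, and so in $\varepsilon$.

The claim on $f_j(N-K)$ follows from (8), because $m<N+1-j\le K$. ∎

### A.4 Proof of Theorem 4.1

A nondecreasing $\varphi_x$ is a mixture of threshold rules $\mathbf 1[\,\cdot\ge t]$ with $t\in\mathbb Z\cup\{\pm\infty\}$. The infinite thresholds are constant rules and create no disparity. For a finite threshold, Lemma 4.1 gives $\hat Y_a^x=\mathbf 1[K_a\ge j]$ and $F_a^x=f_j(K_a)$, where $j=t+n_x^-$ and $N=N_x$.

By symmetry, assume $\Delta_1^x\ge\Delta_0^x$, so that $\mathrm{CSD}_x\ge0$. For every threshold, $f_j(K_1)-f_j(K_0)\in[0,1]$. The thresholds that separate the two groups have total weight $\mathrm{CSD}_x$. For any other threshold, the relation $K_0+K_1=N$ places $K_0$ and $K_1$ in the same interval of Lemma 4.3(2), so the difference is less than $\kappa$. Averaging over thresholds proves items 1–3.

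For item 4 we have $K_0<j\le K_1$, so Lemma 4.3(3) applies. The limits are obtained by setting $p=\frac12$ and $p=1$.

For item 5, the two margins are both nonnegative or both negative. The mean of $\Delta_a'^x$ lies on the same side of zero and has absolute value at least $q|\Delta_0^x+\Delta_1^x|$. By Hoeffding's inequality, each prediction changes with probability at most the stated exponential. Up to sign, $\mathbb E\,\mathrm{CSD}'_x$ is the difference of these two probabilities.

For item 6, Berry–Esseen gives, for the majority rule,

$$F_a^x=\Phi\Big(\frac{p\Delta_a^x+q\Delta_{\bar a}^x}{\sqrt{N_xpq}}\Big)+O_\varepsilon(N_x^{-1/2}).\tag{9}$$

Take margins $(\Delta_1^x,\Delta_0^x)=(G,0)$, with $N_x\to\infty$ and $qG/\sqrt{N_xpq}\to c_*$. Then $\mathrm{CSD}_x=0$ and $F_1^x-F_0^x\to\kappa$. ∎

### A.5 Proofs of Theorems 4.2–4.4

**The bounds.** The bounds of Theorem 4.2 follow by summing items 1–3 of Theorem 4.1 with weights $\mathbb P[X=x]$.

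For the other two theorems, consider any metric (1). Put $\pi=\min\{\pi_0,\pi_1\}$ and $\rho_a=\pi_a-\pi$. Their total masses are $1-\tau$ and $\tau$, respectively. Define

$$\xi=\sum_x\pi(x)\,\mathrm{CSD}_x,\qquad\zeta=\sum_x\big[\rho_1(x)\hat Y_1^x+\rho_0(x)(1-\hat Y_0^x)\big].$$

Then $D=\xi+\zeta-\tau$, with $\xi\in[0,1-\tau]$ and $\zeta\in[0,2\tau]$. In particular, $D\in[-\tau,1]$. Define $\xi'$ and $\zeta'$ likewise with $F_a^x$ in place of $\hat Y_a^x$, so that $\mathbb ED'=\xi'+\zeta'-\tau$. Theorem 4.1 gives

$$-\kappa(1-\tau-\xi)\le\xi'\le\xi+\kappa(1-\tau-\xi).$$

By one-sidedness, every threshold of positive weight that rejects group 1 also rejects group 0. For such a threshold, $F_1^x\le\frac12$ by Lemma 4.3(2). Similarly, a threshold that accepts group 0 has $F_0^x\ge\frac12$. Averaging gives $F_1^x\le(1+\hat Y_1^x)/2$ and $F_0^x\ge\hat Y_0^x/2$. Hence $0\le\zeta'\le\tau+\zeta/2$, and

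$$-\tau-\kappa(1-\tau-\xi)\ \le\ \mathbb ED'\ \le\ \kappa(1-\tau)+(1-\kappa)\xi+\zeta/2.\tag{10}$$

For fixed $\xi+\zeta=D+\tau$, the left side is smallest at $\xi=\max\{0,D-\tau\}$. Since $1-\kappa>\frac12$, the right side is largest at $\xi=\min\{D+\tau,1-\tau\}$. These choices give the stated bounds.

**Sharpness.** It suffices to approach both sides of (10) for arbitrary $\xi\in[0,1-\tau]$ and $\zeta\in[0,2\tau]$. We use the following cells, omitting those whose two weights vanish. All pairs list group 1 first.

| Target weights | Margins (upper) | Limit of $F$ | Margins (lower) | Limit of $F$ |
|---|---|---|---|---|
| $(\xi,\xi)$ | $(H,-H)$ | $(1,0)$ | $(0,-H)$ | $(0,0)$ |
| $(1-\tau-\xi,\,1-\tau-\xi)$ | $(G,0)$ | gap $\kappa$ | $(G/R,G)$ | gap $-\kappa_R$ |
| $(\zeta/2,0)$ | $(H,-H)$ | $(1,0)$ | $(0,-H)$ | $(0,0)$ |
| $(\tau-\zeta/2,0)$ | $(-2,-2)$ | $(\frac12,\frac12)$ | $(-H,-H)$ | $(0,0)$ |
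| $(0,\zeta/2)$ | $(H,-H)$ | $(1,0)$ | $(H,-2)$ | $(1,1)$ |
| $(0,\tau-\zeta/2)$ | $(0,0)$ | $(\frac12,\frac12)$ | $(H,0)$ | $(1,1)$ |

Fix an integer $R\ge1$ and let $n\to\infty$. A cell with target weights $(v_1,v_0)$ receives $2\lceil nv_1+n^{3/4}\rceil$ records of group 1 and $2R\lceil nv_0+n^{3/4}\rceil$ records of group 0. Take $H=2\lfloor n^{2/3}\rfloor$. In the second cell, take $G$ a multiple of $2R$ with $qG/\sqrt{N_xpq}\to c_*$.

All margins are even and $o(n^{3/4})$, so they can be realized for large $n$. The weights converge to their targets, with or without conditioning on either label. The limits of $F$ follow from (9), with

$$\kappa_R=\Phi\big(c_*(w+1/R)\big)-\Phi\big(c_*(1+w/R)\big)\longrightarrow\kappa\qquad(R\to\infty).$$

Summing the rows shows that $D\to\xi+\zeta-\tau$. It also shows that $\mathbb ED'$ tends to the corresponding side of (10), letting $n$ and then $R$ tend to infinity.

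Uniform discrimination holds for large $n$. In the cell with margins $(G/R,G)$ the two label rates are equal. In the fourth row, the same negative margin belongs to a smaller group 0. In every other cell it follows from the signs of the margins.

For Theorem 4.2, use the first two rows with weights $(\beta_+,\beta_+)$ and $(\beta_0,\beta_0)$. Add a cell with weights $(\beta_-,\beta_-)$, whose margins are $(-H,0)$ for the upper bound and $(-H,H)$ for the lower bound. Its limiting gaps are $0$ and $-1$. The ratio of the group sizes is $R$ in every cell, so $X\perp A$ holds exactly. ∎

### A.6 Proof of Theorem 4.5

**Sufficiency.** Fix a cell with $\Delta_a^x\ge0>\Delta_b^x$. If group $c$ has $n_c^+$ positive and $n_c^-$ negative records there, put $W_c(t)=\mathrm{Bin}(n_c^+,t)-\mathrm{Bin}(n_c^-,t)$. Then $\Delta_a'^x$ has the law of the independent sum $\sum_cW_c(Q_{ca})$, and likewise for $b$. The terms with $c\notin\{a,b\}$ have the same law in both sums.

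The law of $\mathrm{Bin}(n,t)-\mathrm{Bin}(n,t)$ is unchanged when $t$ is replaced by $1-t$. The variable $W_a(t)$ is such a difference plus an independent $\mathrm{Bin}(\Delta_a^x,t)$. By condition 2, $W_a(Q_{aa})$ therefore stochastically dominates $W_a(r_a)$. Similarly, $W_b(t)$ is such a difference minus an independent $\mathrm{Bin}(-\Delta_b^x,t)$, so $W_b(r_b)$ dominates $W_b(Q_{bb})$. Thus $\Delta_a'^x$ dominates $\Delta_b'^x$, and $F_a^x\ge F_b^x$.

**Necessity.** Put $\sigma_{ab}=\sqrt{Q_{ab}(1-Q_{ab})}$. Fix $a\ne b$, any group $g$, and reals $(v_c)$ with $v_a>0>v_b$. Build one cell in which each group $c$ has $\lfloor|v_c|\sqrt{2n}\rfloor$ records, positive if $v_c>0$ and negative otherwise. Add $n$ positive and $n$ negative records to group $g$.

For large $n$, the baseline accepts $a$ and rejects $b$. By Berry–Esseen,

$$F_i^x\longrightarrow\Phi\Big(\sum_cv_cQ_{ci}/\sigma_{gi}\Big)\quad\text{for every group }i.\tag{11}$$

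Non-reversal therefore requires, for all such $(v_c)$,

$$\sum_cv_c\Big(\frac{Q_{ca}}{\sigma_{ga}}-\frac{Q_{cb}}{\sigma_{gb}}\Big)\ge0.$$

The coefficient of $v_c$ must vanish for $c\notin\{a,b\}$, and that of $v_a$ must be nonnegative.

Suppose $k\ge3$ and take $c\notin\{a,b\}$. Choosing $g=c$ gives $Q_{ca}/(1-Q_{ca})=Q_{cb}/(1-Q_{cb})$. Hence $Q_{ca}=Q_{cb}$, which is condition 1. The same vanishing coefficient now gives $\sigma_{ga}=\sigma_{gb}$ for every $g$. For a single-valued mechanism with $k=2$, both conclusions hold automatically.

Now choose $g=a$. The equality $\sigma_{aa}=\sigma_{ab}$ gives $Q_{aa}\in\{r_a,1-r_a\}$, and the coefficient of $v_a$ gives $Q_{aa}\ge r_a$. This is condition 2.

**Consequences.** For a single-valued mechanism, the rows of $Q$ sum to 1. If $k\ge3$, a row with $Q_{aa}=1-r_a$ would sum to $1+(k-2)r_a>1$. So every entry equals $1/k$.

For $k$-ary RR, $Q_{aa}=w/(w+k-1)$ and $Q_{ab}=1/(w+k-1)$ for $b\neq a$. Hence $\sigma_{aa}^2/\sigma_{ab}^2=w(k-1)/(w+k-2)$. In (11), take $g=a$, let $v_a,v_b\to0$, and optimize over a single $v_c>0$, with the others zero. The limit of $F_b^x-F_a^x$ is $\kappa(\ln(\sigma_{aa}/\sigma_{ab}))$. ∎

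### A.7 Proof of Theorem 4.6

Bit $a$ of a report is RR with parameter $\varepsilon/2$, applied to membership in group $a$. Apply Lemma 4.1 to $a$ and the union of the other groups. It gives $F_a^x=f_j(K_a)$ at this parameter, with $N=N_x$, $j=n_x^-$ and $K_a=\Delta_a^x+j$. The function $f_j$ is the same for all groups, so item 1 follows from Lemma 4.3(1).

The $k$ margins sum to $N-2j$. If all are nonnegative, every $K_a$ lies in $[j,N-j]$. If all are negative, every $K_a$ lies in $[N+1-j,j-1]$. Lemma 4.3(2) gives the bound in item 2.

For optimality, give one group margin $G$ and all other groups margin $0$, and argue as for item 6 of Theorem 4.1 with parameter $\varepsilon/2$. ∎
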